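# Two Queries against a Completely Adaptive Adversary: Dynamic Regret Bounds below d+1 Points

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Online convex optimization with $k$-point bandit feedback is a repeated game on a convex set $\mathcal K\subset\mathbb R^d$. In round $t$ the player submits points $y_{t,1},\dots,y_{t,k}\in\mathcal K$ simultaneously. The adversary selects a loss $\ell_t$, and the player learns only its values at those points. We compare the player with the minimizers $x_t^*$ of the individual losses.

**Definition 1.** The *$k$-point dynamic regret* and the *path length* are
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\ell_t(x_t^*)\Big),\qquad P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

For strongly convex, smooth losses, the main theorem of Kimpara [2020] states an $O(P_T+\log T)$ bound on the expected regret of randomized $k$-point gradient descent. It requires the adversary to choose $\ell_t$ without seeing the current queries. For a *completely adaptive* adversary, who does see them, that paper uses $d+1$ queries per round, as do Agarwal et al. [2010]. Any fewer leave a direction unobserved, and the adversary knows which one.

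We show that on balls, ellipsoids, other round sets and all polytopes, **two deterministic queries give regret $O(1+P_T)$ on every loss sequence**, and hence against a completely adaptive adversary. The algorithm knows neither $T$ nor $P_T$. We also quantify the price of the missing queries, and show that the rate changes on arbitrary convex sets. In the table, $\kappa$ is a condition number and $V\in[1,T]$ is a known bound on $P_T$.

| Action set | Queries | Regret | Theorem |
|---|---|---|---|
| polytope | $2$ | $O(1+P_T)$ | 1 |
| round | $2\le k\le d+1$ | $O(\kappa^{(d+1-k)/2+6}(1+P_T))$ | 1 |
| ball | $k\le d$ | $\Omega(\min\{T,\kappa^{(d+1-k)/2}V\})$ | 3 |
| arbitrary | $2$ | $O(T(V/T)^{1/(d+2)}\log(2T/V))$ | 2 |
| arbitrary | $k\ge\lfloor d/2\rfloor+2$ | $\sqrt{TV}\,e^{O(\sqrt{\log(2T/V)})}$ | 2 |
| worst case | $k\le d-1$ | $\Omega(\sqrt{TV})$ | 4 |

On the ball, each missing query therefore costs a factor $\sqrt\kappa$, up to a fixed overall power of $\kappa$. Over arbitrary sets the minimax regret is $\sqrt{TV}\,(T/V)^{o(1)}$ whenever $\lfloor d/2\rfloor+2\le k\le d-1$. We do not determine the rate over arbitrary sets for $k=d$ or for $2\le k<\lfloor d/2\rfloor+2$. Our constants grow at least exponentially with $d$, and we make no claim of computational efficiency. Theorem 3 shows that exponential growth is unavoidable with two queries.

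With gradient feedback, the $O(1+P_T)$ rate is due to Mokhtari et al. [2016]. Two-point dynamic regret was studied by Yang et al. [2016] and Zhao et al. [2021]. He et al. [2025] obtain $O(\sqrt{dT(1+P_T)})$ for convex losses and arbitrary comparators. Yu et al. [2026] and Wang et al. [2026] give refinements when gradients vary slowly or are predictable. These two-point methods all use random directions hidden from the adversary. Online coordinate and direct-search methods appear in Lin et al. [2022] and Robert and Bianchin [2026]. We know of no earlier bounds of the kind in the table for $k\le d$.

Several of our ingredients are classical. Search directions adapted to nearby constraints come from pattern search [Lewis and Torczon, 2000], and cuts through central points come from cutting-plane methods. Radon partitions were used to select about $d/2$ deep points by Bárány and Larman [1990] and Smorodinsky et al. [2008]. Our lower bounds use resisting oracles in the spirit of Nemirovski and Yudin [1983].

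## 2 Preliminaries

### 2.1 Problem Setting

Let $d\ge2$ and $k\le d+1$, and write $m=d+1-k$. Queries may be repeated. Norms are Euclidean, and $B(x,s)$ is the closed ball of radius $s$ about $x$.

**Assumption 1.** $\mathcal K$ is compact and convex, with $B(0,r)\subseteq\mathcal K\subseteq B(0,D)$ and $r>0$.

**Assumption 2.** Each loss is differentiable near $\mathcal K$. On $\mathcal K$ it is $\mu$-strongly convex with $\mu>0$, is $G$-Lipschitz, and has an $L$-Lipschitz gradient.

The player knows $\mathcal K$ and these constants. The word *loss* always means a function satisfying Assumption 2, and $x^*(\ell)$ denotes its minimizer over $\mathcal K$, which may lie on the boundary.

The *drift* of an interval of rounds is the path length of its minimizers. If round $T$ interrupts a subroutine, we complete the subroutine in the analysis by repeating $\ell_T$. This adds no drift and cannot decrease the regret.

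We call $\mathcal K$ *$\beta$-round* if every boundary point belongs to a ball of radius $1/\beta$ contained in $\mathcal K$. In statements about round sets, $\kappa=(L+\beta G)/\mu$. Elsewhere, $\kappa=L/\mu$.

### 2.2 Standard Facts

Let $z=x^*(\ell)$. The affine function $\varphi(x)=\langle\nabla\ell(z),x-z\rangle$ is nonnegative on $\mathcal K$, and
$$\varphi(x)+\tfrac\mu2\|x-z\|^2\le\ell(x)-\ell(z)\le\varphi(x)+\tfrac L2\|x-z\|^2.\tag{1}$$

Write $\operatorname{dir}(w)=w/\|w\|$, so that $\|\operatorname{dir}(w)-\operatorname{dir}(w')\|\le2\|w-w'\|/\|w\|$. For $x\in\mathcal K\setminus\{z\}$,
$$\|u-\operatorname{dir}(z-x)\|\le\tfrac1{2\sqrt\kappa}\quad\Longrightarrow\quad\langle\nabla\ell(z)-\nabla\ell(x),u\rangle\ge\tfrac\mu2\|z-x\|.\tag{2}$$
To see this, put $g=\nabla\ell(z)-\nabla\ell(x)$ and $X=\langle g,\operatorname{dir}(z-x)\rangle\ge\mu\|z-x\|$. Cocoercivity gives $\|g\|^2\le L\|z-x\|X\le\kappa X^2$, so $\langle g,u\rangle\ge X/2$. (Between interior points, cocoercivity follows by mollifying and averaging the Hessian along the segment. It extends to $\mathcal K$ by continuity.)

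**Finite differences.** Let $U$ be a linear subspace of dimension at most $k-1$ with orthonormal basis $(u_i)$. For $x\in\mathcal K$ and $0<\delta\le r$, the points $x'=(1-\delta/r)x$ and $x'+\delta u_i$ lie in $\mathcal K$ [Flaxman et al., 2005]. Their losses determine the projection of $\nabla\ell(x)$ onto $U$ with error at most $L\delta(D/r+\sqrt d/2)$. We call this *measuring on $U$ at $x$*. It takes one round. Both the error and the distance of the queries from $x$ can be made arbitrarily small.

**Round sets.** Each boundary point $z$ has a unique inward unit normal $n_z$. For $y,z\in\partial\mathcal K$,
$$\tfrac1{2\beta}\|n_y-n_z\|^2\le\langle n_z,y-z\rangle\le\tfrac\beta2\|y-z\|^2.\tag{3}$$
The first inequality holds because $y+(n_y-n_z)/\beta\in\mathcal K$. The second holds because $y$ is not interior to $B(z+n_z/\beta,1/\beta)$.

At $z=x^*(\ell)$, the gradient is zero if $z$ is interior, and otherwise equals $\lambda n_z$ with $0\le\lambda\le G$. Hence, for $y\in\mathcal K$,
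$$\ell(y)-\ell(z)\le\tfrac{\mu\kappa}2\|y-z\|^2\qquad\text{if }z\notin\partial\mathcal K\text{ or }y\in\partial\mathcal K.\tag{4}$$

**Polytopes.** Write $\mathcal K=\{x:\psi_i(x)\ge0\ \forall i\}$, where the $\psi_i$ are affine with unit gradients $\nu_i$. At a minimizer, the gradient of the loss is a nonnegative combination of the active $\nu_i$. There are $\rho_0>0$ and $H\ge1$ such that, for all $x\in\mathcal K$ and $0<\rho\le\rho_0$, some $\hat x\in\mathcal K$ satisfies
$$\|\hat x-x\|\le H\rho,\qquad\psi_i(\hat x)=0\ \text{ whenever }\psi_i(x)\le\rho.\tag{5}$$
Indeed, by compactness these constraints define a nonempty face when $\rho_0$ is small. We then apply the theorem of Hoffman [1952]: the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation.

## 3 Elimination with k queries per round

Our basic routine discards regions that cannot contain the minimizer. At a scale $0<s\le2D$ it has parameters $\sigma\le1/200$, $\eta\le\sigma s$ and $q\in(0,1]$. Set
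$$M=\lceil(1+8/\sigma)^d\rceil,\quad v=\frac{\operatorname{vol}B(0,r\eta/(4D))}M,\quad\Gamma=\frac{\operatorname{vol}B(0,2s)}v,\quad N=M\Big\lceil1+\frac{\log\Gamma}q\Big\rceil.$$

**Definition 2.** Borel sets $Z_0,Z_1\subseteq\mathcal K$ are *separated* if they lie in a common ball of radius $2s$, each has diameter at most $\sigma s$ and volume at least $v$, and their distance is at least $s/8$.

A *test* for such a pair consists of $k$ queries within distance $s$ of $\operatorname{conv}(Z_0\cup Z_1)$ and a rule mapping the answers to a Borel subset $W$ of one $Z_i$. For every loss $\ell$, we require that $\operatorname{vol}W\ge q\operatorname{vol}Z_i$ and that $W$ is disjoint from $B(x^*(\ell),\eta)$.

> **Algorithm 1** $\mathrm{Halve}(c,s)$, for $c\in\mathcal K$
>
> 1. Partition $\mathcal K\cap B(c,2s)$ into at most $M$ Borel pieces of diameter at most $\sigma s$. A piece is *live* while its remaining volume is at least $v$.
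> 2. While two live pieces have distance at least $s/8$, spend one round testing them and delete $W$.
> 3. Query $c$ until $N$ rounds have passed in total.
> 4. Return a point of a live piece, or $c$ if none is live.

A test only compares values of a single loss. The routine therefore tolerates arbitrary changes of the loss between rounds, provided the minimizer moves little.

Three lemmas lead to the main theorem. The first analyzes Algorithm 1, the second constructs tests, and the third lets us choose the scale.

**Lemma 1.** Suppose every separated pair has a test. Then Algorithm 1 takes $N$ rounds, queries only in $B(c,3s)$, and returns a point of $\mathcal K\cap B(c,2s)$. If the minimizer $z$ of its first round lies in $B(c,s)$ and its drift is at most $\eta/2$, the output is within $s/4$ of $z$.

*Proof.* Each test multiplies the volume of a live piece by at most $e^{-q}$. A piece is therefore cut at most $1+q^{-1}\log\Gamma$ times. This bounds the number of rounds, and the locations follow from the construction.

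For the last claim put $\lambda=\eta/(4D)$. The ball $B((1-\lambda)z,\lambda r)$ lies in $\mathcal K\cap B(z,\eta/2)$. Its points are within $\eta$ of every minimizer of the call, so none is deleted. Some piece contains volume at least $v$ of this ball and stays live. The output is thus within $s/8+2\sigma s+\eta/2\le s/4$ of $z$. □

For the rest of this section, $k\ge2$ and $C$ denotes constants depending only on $d$ and $D/r$.

**Lemma 2.** If $\mathcal K$ is round or a polytope, tests exist at every scale with $\eta=\eta_0s$, where $\sigma,\eta_0,q$ do not depend on $s$. For round sets we can take $1/\eta_0\le C\sqrt\kappa$ and $N\le C\kappa^{(m+1)/2}\log(2\kappa)$.

*Proof.* **Two queries.** Take $\eta=\sigma s$, and put $H=1$ for round sets. We find $y_i\in\mathcal K$ within $2H\eta$ of $Z_i$ such that
$$\ell(y_i)-\min_{\mathcal K}\ell\le C_1\eta^2\quad\text{whenever }B(x^*(\ell),\eta)\text{ meets }Z_i.$$

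For a round set, take a boundary point within $\eta$ of $Z_i$ if there is one, and any point of $Z_i$ otherwise. Then (4) gives $C_1=9\mu\kappa/2$.

For a polytope, require $\sigma\le\rho_0/(4D)$ and apply (5) to a point of $Z_i$ with $\rho=2\eta$. Every constraint active at $x^*(\ell)$ is then active at $y_i$. So $\varphi(y_i)=0$, and (1) gives $C_1=2L(H+1)^2$.

Query $y_0,y_1$ and delete all of a set $Z_i$ whose point has the larger loss. If $Z_i$ met $B(x^*(\ell),\eta)$, we would have
$$\tfrac\mu2\big(s/8-(2H+1)\sigma s\big)^2\le\ell(y_{1-i})-\min_{\mathcal K}\ell\le C_1\sigma^2s^2.$$
This is false for small $\sigma$. For round sets $\sigma=1/(200\sqrt\kappa)$ suffices. With $q=1$ we get $N\le C\kappa^{d/2}\log(2\kappa)$, as required for $k=2$.

**Round sets with $k\ge3$.** Take $\sigma=1/200$ and $\eta=rs/(800D\sqrt\kappa)$. We first find a subspace passing close to substantial parts of both sets.

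Fix a subspace $E$ of dimension $k-3$. Draw $z_i$ uniformly and independently from $Z_i$, and let $U=E+\operatorname{span}(z_0,z_1)$. Given $z_0$, let $\pi$ be the projection onto $(E+\mathbb Rz_0)^\perp$, which almost surely has dimension $m+1$. On $Z_1$ we have $\|\pi z\|\le4s$.

Partition the unit sphere of this space into at most $M'\le C\kappa^{m/2}$ cells of diameter at most $\eta/(4s)$, and classify $z\in Z_1$ by $\operatorname{dir}(\pi z)$. The whole class of $z_1$ is within $\eta$ of $U$. With probability at least $2/3$, that class has relative volume at least $1/(3M')$. The same holds with the indices exchanged. So we can fix $U$ such that both sets
$$Z_i'=\{z\in Z_i:\operatorname{dist}(z,U)\le\eta\}$$
have relative volume at least $1/(3M')$.

For $z\in Z_i'$ define $\hat z\in U\cap\mathcal K$ by projecting $z$ onto $U$ and, if $\operatorname{dist}(z,\partial\mathcal K)\le\eta$, rescaling the projection to lie on $\partial\mathcal K$. The gauge of $\mathcal K$ is $1/r$-Lipschitz, so $\|\hat z-z\|\le3\eta D/r$. By (4),
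$$\|x^*(\ell)-z\|\le\eta\quad\Longrightarrow\quad\ell(\hat z)-\min_{\mathcal K}\ell\le\tfrac\mu2(s/200)^2.\tag{6}$$

The centerpoint theorem [Rado, 1946] states that each probability measure on $\mathbb R^d$ has a point such that every closed halfspace containing it has mass at least $1/(d+1)$. Let $c_i$ be such a point for the law of $\hat z$, with $z$ uniform in $Z_i'$. It lies in the closed convex hull of these $\hat z$. Hence it belongs to $U\cap\mathcal K$ and is within $s/100-\eta$ of every point of $Z_i$.

Measure on $U$ at $x=(c_0+c_1)/2$, obtaining $g$ with error at most $\varepsilon$. Choose $i$ with $\langle g,c_i-x\rangle\ge0$ and delete
$$W=\{z\in Z_i':\langle g,\hat z-x\rangle\ge0\}.$$
This gives $q=1/(3(d+1)M')$, and so $N\le C\kappa^{m/2}\log(2\kappa)$.

Suppose some $z\in W$ is within $\eta$ of $x^*(\ell)$. Then $\|x-x^*(\ell)\|\ge s/16-s/50>s/25$. Convexity and (1) give
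$$\ell(\hat z)\ge\ell(x)-2D\varepsilon\ge\min_{\mathcal K}\ell+\tfrac\mu2(s/25)^2-2D\varepsilon.$$
For small $\varepsilon$ this contradicts (6). □

Next we estimate the distance to the minimizer. A large gradient alone does not reveal this distance, since it may come from the boundary. We therefore cap the slopes in directions that point toward nearby parts of the boundary.

**Lemma 3.** Let $\mathcal K$ be round or a polytope. There are $a\in(0,1/80]$ and $N_0$ with the following property. For each $x\in\mathcal K$ there is a set $\mathcal U$ of unit vectors, covered by $N_0$ subspaces of dimension at most $k-1$, and there are caps $h(u)\in[0,\infty]$, such that
$$F_\ell(u)=\min\{h(u),-\langle\nabla\ell(x),u\rangle/\mu\}$$
satisfies:

1. $F_\ell(u)\le2\kappa\|x-x^*(\ell)\|$ for every loss $\ell$ and every $u\in\mathcal U$.
2. For each $z\in\mathcal K$ with $\Delta=\|x-z\|>0$, there is one $u\in\mathcal U$ such that $F_\ell(u)\ge a\Delta$ for all losses with $x^*(\ell)\in B(z,a\Delta)$.

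For round sets, $a=1/(80\sqrt\kappa)$ and $N_0\le C\kappa^{m/2}$.

*Proof.* Put $\theta=1/(10\sqrt\kappa)$ and write $z'=x^*(\ell)$. Smoothness gives
$$-\langle\nabla\ell(x),u\rangle\le L\|x-z'\|-\langle\nabla\ell(z'),u\rangle.\tag{7}$$

**Polytopes.** Classify unit vectors $u$ by the signs, in $\{-,0,+\}$, of all the numbers $\langle\nu_i,u\rangle$. Let $\mathcal U$ consist of a finite $\theta$-net inside each class. Put $h(u)=\min\{\psi_i(x):\langle\nu_i,u\rangle<0\}$, with $\min\emptyset=\infty$.

If a constraint in this minimum is active at $z'$, then $h(u)\le\|x-z'\|$. Otherwise $\langle\nabla\ell(z'),u\rangle\ge0$ and (7) applies. This proves part 1.

For part 2, obtain $\hat x,\hat z$ from (5) with $\rho=a\Delta$. Choose $a$ small enough that $2aD\le\rho_0$ and that $\operatorname{dir}(\hat z-\hat x)$ is within $\theta$ of $\operatorname{dir}(z'-x)$. This is possible because the two underlying vectors differ by at most $(2H+1)a\Delta$. Let $u$ be a net point in the class of $\operatorname{dir}(\hat z-\hat x)$ and within $\theta$ of it.

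If $\psi_i(x)\le a\Delta$, then $\psi_i(\hat x)=0$ and so $\langle\nu_i,u\rangle\ge0$. Hence $h(u)\ge a\Delta$. If $\psi_i(z')=0$, then $\psi_i(\hat z)=0$ and so $\langle\nu_i,u\rangle\le0$. Hence $\langle\nabla\ell(z'),u\rangle\le0$. Now (2) gives $-\langle\nabla\ell(x),u\rangle\ge\mu(1-a)\Delta/2\ge a\mu\Delta$.

**Round sets.** Let $\bar x$ be a boundary point nearest to $x$. Put $n=n_{\bar x}$ and $h_0=\|x-\bar x\|$. We choose $\mathcal U$ so that each unit vector $e$ has a rounding $u\in\mathcal U$ with
$$\|u-e\|\le\theta,\qquad\langle n,u\rangle\le\langle n,e\rangle,\qquad\langle n,u\rangle\ge0\text{ if }\langle n,e\rangle\ge0.$$
For $k=2$, write $e=n\sin\alpha+w\cos\alpha$ with $w\perp n$ a unit vector and $|\alpha|\le\pi/2$. Round $\alpha$ down to a grid of spacing at most $\theta/2$ containing $0$ and $-\pi/2$, and round $w$ to a $\theta/2$-net. For $k\ge3$, fix a subspace $E\ni n$ of dimension $k-2$. Keep the $E$-component of $e$, and round the direction of the remainder to a $\theta$-net of the unit sphere of $E^\perp$. In both cases $C\theta^{-m}$ subspaces cover $\mathcal U$.

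Set $h(u)=\infty$ if $\langle n,u\rangle\ge0$, and $h(u)=h_0$ otherwise.

If $z'$ is interior, part 1 follows from (7). If it is on the boundary, then $h_0\le\|x-z'\|$, which handles $\langle n,u\rangle<0$. For the other $u$, (3) gives $\langle n_{z'},u\rangle\ge-\beta\|z'-\bar x\|\ge-2\beta\|x-z'\|$, and we use (7) again.

For part 2, let $x_0=\bar x$ if $h_0\le\theta\Delta$, and $x_0=x$ otherwise. Among the directions from $x_0$ to $\mathcal K\cap B(z,a\Delta)$, let $e$ minimize $\langle n,e\rangle$, and let $u$ be its rounding. If $x_0=\bar x$ then $h(u)=\infty$. Otherwise $h(u)>\theta\Delta$.

Put $e'=\operatorname{dir}(z'-x_0)$. Since $a=\theta/8$ and $\Delta/2\le\|z'-x_0\|\le2\Delta$, we have
$$\|u-e'\|\le2\theta,\qquad\langle n,u-e'\rangle\le0,\qquad\|u-\operatorname{dir}(z'-x)\|\le5\theta.$$

Suppose $z'\in\partial\mathcal K$, and put $b=\|n_{z'}-n\|$. Because $B(x,h_0)\subseteq\mathcal K$, we have $\langle n_{z'},x-z'\rangle\ge h_0$, and therefore $\langle n_{z'},\bar x-z'\rangle\le2\langle n_{z'},x-z'\rangle$. By (3), $\langle n_{z'},x_0-z'\rangle\ge b^2/(4\beta)$ for either choice of $x_0$. Thus
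$$\langle n_{z'},u\rangle\le\langle n_{z'},e'\rangle+\langle n_{z'}-n,u-e'\rangle\le-\frac{b^2}{8\beta\Delta}+2\theta b\le8\beta\theta^2\Delta.$$
So $\langle\nabla\ell(z'),u\rangle\le0.08\mu\Delta$, which also holds for interior $z'$. Finally, (2) gives $-\langle\nabla\ell(x),u\rangle\ge(0.49-0.08)\mu\Delta\ge a\mu\Delta$. □

> **Algorithm 2** Tracking on round sets and polytopes
>
> Set $x=0$, $\Lambda=4\kappa/a$ and $I=\lceil\log_2(4\Lambda)\rceil$. In epoch $j=1,2,\dots$, with $\varepsilon_j=2^{-j}D$:
>
> 1. Measure at $x$ on each subspace of Lemma 3, with error at most $\mu\varepsilon_j$ and queries within $\varepsilon_j$ of $x$.
> 2. Each such round $t$ estimates $F_{\ell_t}(u)$ for the $u\in\mathcal U$ in its subspace. Let $f$ be the supremum of $0$ and all these estimates.
> 3. Set $s=\min\{2D,\,2(f+\varepsilon_j)/a\}$.
> 4. For $i=0,\dots,I-1$, replace $x$ by $\mathrm{Halve}(x,2^{-i}s)$.

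**Theorem 1.** Under Assumptions 1 and 2, the deterministic Algorithm 2 satisfies the following for every loss sequence and every $T$.

(a) If $\mathcal K$ is $\beta$-round and $2\le k\le d+1$, then
$$\mathrm{Reg}_T\le C\,\kappa^{(d+1-k)/2+6}\,G(D+P_T),$$
where $\kappa=(L+\beta G)/\mu$ and $C$ depends only on $d$ and $D/r$.

(b) If $\mathcal K$ is a polytope and $k=2$, then $\mathrm{Reg}_T\le C'G(D+P_T)$, where $C'$ depends only on $\mathcal K$, $r$, $D$ and $L/\mu$.

*Proof.* Let $\Delta_j$ be the distance from $x$ to the minimizer at the start of epoch $j$. Let $p_j$ be the drift from that round through the first round of the next epoch. We omit the index while considering one epoch.

Lemma 3 gives $f\le2\kappa(\Delta+p)+\varepsilon$, so
$$s\le\Lambda(\Delta+p+\varepsilon).$$
By Lemma 1, all centers and queries in step 4 are within $4s$ of the initial $x$. Each round of the epoch therefore has regret at most $5G\Lambda(\Delta+p+\varepsilon)$.

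Put $\zeta=\min\{a,\eta_02^{-I}\}$, and suppose first that $p\le\zeta\Delta$. Part 2 of Lemma 3 gives $f+\varepsilon\ge a\Delta$, so $s\ge\min\{2D,2\Delta\}$. In particular $s\ge\Delta$, and all minimizers of the epoch lie in $B(x,s)$.

For every $i<I$ we also have $p\le\eta_02^{-i}s/2$. By induction using Lemma 1, the output of call $i$ is within $2^{-i}s/4+p\le2^{-i-1}s$ of all minimizers through the start of the next epoch. Hence
$$\Delta_{j+1}\le2^{-I}s\le(\Delta+p+\varepsilon)/4.$$

If instead $p>\zeta\Delta$, then $\Delta_{j+1}\le\Delta+p+4s\le10(\Lambda/\zeta)(p+\varepsilon)$. In both cases,
$$\Delta_{j+1}\le\Delta_j/4+10(\Lambda/\zeta)(p_j+\varepsilon_j).$$

Now $\Delta_1\le D$, $\sum_j\varepsilon_j\le D$ and $\sum_jp_j\le P_T$. An epoch has at most $N_0+IN$ rounds, so summing gives
$$\mathrm{Reg}_T=O\big((N_0+IN)\,\Lambda^2\zeta^{-1}\,G(D+P_T)\big)$$
with an absolute constant. This proves (b).

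For round sets, $\Lambda\le C\kappa^{3/2}$, $\zeta^{-1}\le C\kappa^2$, and $N_0+IN\le C\kappa^{(m+1)/2}\log^2(2\kappa)\le C\kappa^{m/2+1}$. This proves (a). □

## 4 Two-point and ⌊d/2⌋+2 point feedback on arbitrary sets

We now impose only Assumptions 1 and 2. A single point can no longer represent a whole piece, because the linear term $\varphi$ in (1) may vary too much across it. The next lemma finds a few points at which this variation is controlled for all $\varphi$ at once.

**Lemma 4.** For every separated pair there is a set $Y\subseteq Z_0\cup Z_1$ of at most $\lfloor d/2\rfloor+2$ points, meeting both sets, with the following property. Each $y\in Y\cap Z_i$ has a Borel set $W_y\subseteq Z_i$ of relative volume at least $\exp(-C_d\sqrt{\log\Gamma})$ such that
$$\varphi(y)\le\varphi(w)+\tfrac12\max_Y\varphi$$
for all $w\in W_y$ and all affine $\varphi$ that are nonnegative on $\mathcal K$.

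*Proof.* Write $\operatorname{osc}_S\varphi=\sup_S\varphi-\inf_S\varphi$. Set $\alpha=(\log\Gamma)^{-1/2}\le1/2$ and
$$\vartheta=\frac1{4(d+1)},\quad\gamma=\frac{(\vartheta^2/2)^{1/\alpha}}d,\quad\gamma'=\frac\gamma{48(d+1)},\quad\tau=\frac{\gamma\gamma'}{16(d+1)^2}.$$

**Step 1: subsets that are not concentrated in a slab.** Choose Borel sets $S_i\subseteq Z_i$ of positive volume attaining at least half the supremum of
$$\frac{\operatorname{vol}S_0\,\operatorname{vol}S_1}{(\operatorname{vol}\operatorname{conv}S)^\alpha},\qquad S=S_0\cup S_1.$$
The supremum is finite because $\operatorname{vol}\operatorname{conv}S\ge\operatorname{vol}S_0$. Let $q_i=\operatorname{vol}S_i/\operatorname{vol}Z_i$. Comparison with $(Z_0,Z_1)$ gives $q_i\ge q_0q_1\ge\frac12(q_i/\Gamma)^\alpha$, so $q_i\ge\Gamma^{-2\alpha}/4$.

Suppose $S_i'\subseteq S_i$ has relative volume at least $\vartheta$ for both $i$, and put $S'=S_0'\cup S_1'$. Near-maximality gives $\operatorname{vol}\operatorname{conv}S'\ge d\gamma\operatorname{vol}\operatorname{conv}S$. A slab of relative width $t$ contains at most a fraction $dt$ of a convex body, as one sees from the two cones over a largest parallel section. Therefore
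$$\operatorname{osc}_{S'}\varphi\ge\gamma\operatorname{osc}_S\varphi\quad\text{for every affine }\varphi.\tag{8}$$

**Step 2: small cells.** At most $n=(1+2/\tau)^d$ translates of $\tau(\operatorname{conv}S-\operatorname{conv}S)$ cover $S$. Use them to partition each $S_i$ into cells. On a cell, every affine $\varphi$ oscillates by at most $2\tau\operatorname{osc}_S\varphi$.

Keep the cells of volume at least $\operatorname{vol}S_i/(2n)$. Their union $S_i^\circ$ contains at least half the volume of $S_i$. For $y\in S^\circ=S_0^\circ\cup S_1^\circ$, let $W_y$ be its cell. Its relative volume in $Z_i$ is at least $\Gamma^{-2\alpha}/(8n)$, which has the required size.

**Step 3: a quantitative Radon partition.** Choose $b_0,\dots,b_d\in S^\circ$ spanning a simplex of at least half the supremal volume. Its barycentric coordinates satisfy $|\lambda_j|\le2$ on $S^\circ$ and $\operatorname{osc}_S\lambda_j\ge1$.

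By (8), for each $j$ the set $\{|\lambda_j|<\gamma/3\}$ has relative volume less than $\vartheta$ in at least one $S_i$. These exceptional sets occupy at most a quarter of each $S_i$. We can thus pick $z_i\in S_i^\circ$ with $\max_i|\lambda_j(z_i)|\ge\gamma/3$ for all $j$.

Put $t_j=\lambda_j((1-t)z_0+tz_1)$. The values $t\in[0,1]$ with $|t_j|<\gamma'$ have measure at most $12\gamma'/\gamma=\vartheta$, since if there are any, the slope in $t$ has magnitude at least $\gamma/6$. So some $t\in[1/3,2/3]$ has $|t_j|\ge\gamma'$ for all $j$. For every affine $\varphi$,
$$(1-t)\varphi(z_0)+t\varphi(z_1)+\sum_{t_j<0}|t_j|\varphi(b_j)=\sum_{t_j>0}t_j\varphi(b_j).\tag{9}$$

If the right side has $p$ terms, the left has $d+3-p$. The points on the left meet both $Z_i$. Those on the right do so after adding $z_0$ or $z_1$. Let $Y$ be the smaller of these two sets. Then $|Y|\le\min\{d+3-p,p+1\}\le\lfloor d/2\rfloor+2$.

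If $\varphi\ge0$ on $\mathcal K$, the common value in (9) is at most $2(d+1)\max_Y\varphi$. Hence $\varphi(b_j)\le2(d+1)\max_Y\varphi/\gamma'$ for all $j$. It follows that $0\le\varphi\le4(d+1)^2\max_Y\varphi/\gamma'$ on $S^\circ$. Applying (8) to $S^\circ$ gives $2\tau\operatorname{osc}_S\varphi\le\frac12\max_Y\varphi$, which proves the lemma. □

The resulting tests tolerate drift of order $s^2$. We use them on a fixed schedule that visits fine scales more often than coarse ones.

> **Algorithm 3** Tracking on arbitrary sets
>
> Input: a depth $J\ge1$. Put $s_j=2D\,2^{-j}$, and pad all calls of Halve to a common length $N$.
>
> $\mathrm{Run}(j,c)$: if $j=J$, return. Otherwise compute $c'=\mathrm{Halve}(c,s_j)$ and execute $\mathrm{Run}(j+1,c')$ twice.
>
> Execute $\mathrm{Run}(0,0)$ repeatedly.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $1\le V\le T$ be given. With suitable parameters, Algorithm 3 satisfies the following on every loss sequence with $P_T\le V$:
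$$\mathrm{Reg}_T\le\begin{cases}C\,T(V/T)^{1/(d+2)}\log(2T/V)&\text{if }k\ge2,\\[2pt]\sqrt{TV}\,\exp\big(C\sqrt{\log(2T/V)}\big)&\text{if }k\ge\lfloor d/2\rfloor+2.\end{cases}$$
Here $C$ depends only on $d,r,D,\mu,L,G$.

*Proof.* **The tests.** Take $\sigma=1/(200\sqrt\kappa)$ and $\eta=c_0s^2$, where $c_0=\min\{\mu/(4000G),\sigma/(2D)\}$.

If $k\ge\lfloor d/2\rfloor+2$, use the sets $Y$ and $W_y$ of Lemma 4. For two queries, partition each $Z_i$ into at most $C(s/\eta)^d$ cells of diameter at most $\eta$. Take one point $y$ from a largest cell of each, and let $W_y$ be that cell.

Query $Y$ and delete $W_y$ for a point $y$ of largest loss. To check that this is a test, let $z=x^*(\ell)$ and $R=\ell(y)-\ell(z)$, and take $\varphi$ as in (1). Then $\max_Y\varphi\le R$. If some $w\in W_y$ were within $\eta$ of $z$, both constructions would give $\varphi(y)\le2G\eta+R/2$. Since $\|y-z\|\le2\sigma s$, (1) would imply
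$$R\le4G\eta+4L\sigma^2s^2<\mu s^2/200.$$
But $Y$ contains a point of the other set, at distance at least $s/10$ from $z$. So $R\ge\mu s^2/200$, a contradiction.

At all scales used, $s/\eta\le C2^J$ and $\log\Gamma\le CJ$. Thus $N\le CJ2^{dJ}$ with two queries, and $N\le e^{C\sqrt J}$ with Lemma 4.

**The schedule.** Call a run at level $j$ *calm* if its entire drift is at most $c_0s_j^2/2$. By Lemma 1 and induction, if all proper ancestors of a run are calm, then all its minimizers are within $s_j$ of its center. Its queries, including those of its descendants, are always within $4s_j$ of that center. So each round of such a run has regret at most $5Gs_j$.

Consider the runs that are not calm but have only calm proper ancestors. They occupy disjoint intervals. One at level $j$ has regret at most $5Gs_jN2^{J-j}$, which is at most $CN2^J$ times its drift. Together they contribute at most $CN2^JV$.

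Every other round belongs to the Halve call of a run whose proper ancestors are calm. In one top-level run, these rounds contribute at most $\sum_{j<J}2^jN\cdot5Gs_j=10GDNJ$. There are at most $1+2T/(N2^J)$ top-level runs. Since $V\ge1$,
$$\mathrm{Reg}_T\le C\big(TJ2^{-J}+N2^JV\big).$$
Take $2^J$ within a factor two of $(T/V)^{1/(d+2)}$ for the first bound, and of $(T/V)^{1/2}$ for the second. □

## 5 Lower bounds

One query per round forces linear regret, since the adversary can add a constant to make every answer zero. The next two theorems concern more queries. Both hold for randomized algorithms and use quadratic losses.

**Theorem 3.** Let $\mathcal K$ be the unit ball and $k\le d$. Let $\mu=1/2$ and $G=2L$, so that $\kappa=6L$, and assume $(L/5)^{m/2}\ge2^{d/2+1}$. For every $V\ge0$ there is a completely adaptive adversary with $P_T\le V$ against which every algorithm has
$$\mathbb E\,\mathrm{Reg}_T\ge2^{-O(d)}\,G\min\{T,\ \kappa^{(d+1-k)/2}(1+V)\}.$$

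*Proof.* Put $\theta=\sqrt{5/L}\le1$ and $n=\lfloor2^{-d/2-1}\theta^{-m}\rfloor\ge1$. The adversary plays $\lfloor V/2\rfloor+1$ blocks of $n$ rounds, and then repeats its last loss. Each block has a fresh uniformly random minimizer $z\in\mathcal K$, so $P_T\le V$.

In each round, choose a flat $\Pi$ of dimension $k-1$ containing the queries and depending only on them. Let $h=\operatorname{dist}(z,\Pi)$. If $h<\theta$, play $\frac12\|x-z\|^2$. Otherwise let $\tau$ be the affine function with $\tau=0$ on $\Pi$, $\tau(z)=1$ and $\|\nabla\tau\|=1/h$, and play
$$\ell(x)=\tfrac12\|x-\tau(x)z\|^2+\frac{h^2}{2\theta^2}\big((1-\tau(x))^2-1\big).$$
Its minimizer is $z$. Its Hessian form at a unit vector $e$ is $\|e-bz\|^2+(h/\theta)^2b^2$, where $b=\langle\nabla\tau,e\rangle$. This lies in $[1/2,\,2+3/\theta^2]$, so Assumption 2 holds. Every query $y$ receives the answer $\|y\|^2/2$ and has regret at least $h^2/(2\theta^2)$.

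For a fixed flat, $\Pr(h<t)\le2^{d/2}t^m$. Indeed, the relevant region lies in the product of an $m$-ball of radius $t$ and a unit $(d-m)$-ball, while the product of the two unit balls lies in $B(0,\sqrt2)$.

Condition on the player's randomness and on earlier blocks. Consider the $n$ flats generated if all answers are $\|y\|^2/2$. They are independent of $z$. With probability at least $1/2$, all are at distance at least $\theta$ from $z$, and then they are the actual flats. Each is at distance less than $h_0=2^{-d/2-2}$ with probability at most $1/4$.

Every round of the block thus has expected regret at least $h_0^2/(8\theta^2)=2^{-O(d)}G$. Summing over the blocks proves the theorem. □

Our last result shows that the geometric hypothesis in Theorem 1 cannot be dropped, even with $d-1$ queries. The construction has $d$ corners at mutual distance of order $\varepsilon$, each rounded at scale $\varepsilon^2$. By moving the minimizer within one corner, the adversary conceals forever which corner it is using.

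**Theorem 4.** Let $k\le d-1$. There are $r,D,G,c>0$, depending only on $d$, with the following property. For all $0<V\le T$ there are a set satisfying Assumption 1 and a completely adaptive adversary, with $\mu=L=1$ and $P_T\le V$, against which every algorithm has
$$\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{TV}.$$

*Proof.* **The set.** Let $Q\subset\mathbb R^{d-1}$ be the ball of radius $R=10d^{3/2}$ about $0$. Let $e_1,\dots,e_{d-1}$ be the standard basis of $\mathbb R^{d-1}$, and put $e_d=0$. For $i=1,\dots,d$ define
$$f_i(p)=\varepsilon\langle e_i,p\rangle-\delta\big(\cos(8\pi\|p\|^2-2\pi i/d)+A_0\|p\|^2\big),\qquad f=\min_if_i.$$
Here $A_0=A_0(d)$ is large enough that each $f_i$ is concave on $Q$, and $\delta=A\varepsilon^2$. We will fix a large $A=A(d)\ge1$ and then take $\varepsilon\le1/A$ small. Constants in $O(\cdot)$ depend on $d$ but not on $A$. Set
$$\mathcal K=\{(\xi,h)\in\mathbb R^{d-1}\times\mathbb R:\ h\le2,\ \ \langle p,\xi\rangle+h\ge f(p)\ \ \forall p\in Q\}.$$

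For small $\varepsilon$ we have $|f|\le1/2$ on $Q$. Then $\mathcal K$ lies in $B(0,3)$ and contains the ball of radius $1/(2R+2)$ about $(0,1)$. A translation gives Assumption 1.

By concavity, for $p\in Q$ the point
$$z_i(p)=\big(\nabla f_i(p),\ f_i(p)-\langle p,\nabla f_i(p)\rangle\big)=(\varepsilon e_i,0)+O(\delta)$$
belongs to $\mathcal K$. It minimizes $\langle(p,1),\cdot\rangle$ over $\mathcal K$ whenever $f_i(p)=f(p)$.

**The losses.** With $y_1$ the first query of the round, consider
$$\ell_p(x)=\tfrac12\|x\|^2+\langle(p,1),x-y_1\rangle,\qquad p\in Q.$$
These functions satisfy Assumption 2 with $\mu=L=1$ and $G=R+4$. Say that $p$ *selects* $i$ if $\|p\|\le R-1$ and
$$f_i(p)\le f_j(p)-(1-\cos(2\pi/d))\,\delta\quad\text{for all }j\ne i.$$

We claim that in this case $x^*(\ell_p)=(\varepsilon e_i,0)+O(\delta)$. Write $z_i(p')=(\xi,h)$. The continuous map $p'\mapsto(p+\xi)/(1+h)$ sends $Q$ into $B(p,O(\varepsilon))\subset Q$. By Brouwer's theorem it has a fixed point $p'$.

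Each $f_j$ is $O(\varepsilon)$-Lipschitz on $Q$, so it changes by $O(\varepsilon^2)$ between $p$ and $p'$. For large $A$ we therefore still have $f_i(p')=f(p')$. Since $\nabla\ell_p(z_i(p'))=(1+h)(p',1)$, the point $z_i(p')$ minimizes $\ell_p$. This proves the claim.

**Identical answers for all corners.** Since $k\le d-1$, there is a unit vector $u\in\mathbb R^{d-1}$ such that $(u,0)$ is orthogonal to all differences of the current queries. The answers of $\ell_p$ are constant along any line $p=p_0+\tau u$.

Order the indices as $i_1,\dots,i_d$ so that the slopes $\langle e_{i_j},u\rangle$ are nonincreasing. Choose $p_0$ so that
$$\langle e_{i_j}-e_{i_{j+1}},\,p_0+3ju\rangle=0\qquad(j=1,\dots,d-1).$$
These equations determine $p_0$. The slopes lie in $[-1,1]$, so its coordinates have magnitude at most $6d$. Thus $\|p_0+\tau u\|\le R-1$ for $0\le\tau\le3d$.

On the interval $3j-3\le\tau\le3j$, the index $i_j$ minimizes $\langle e_i,p_0+\tau u\rangle$. On its middle third, $\|p_0+\tau u\|^2$ ranges over an interval of length at least $1/4$. So at some point $p_{i_j}$ of that middle third, the cosine in $f_{i_j}$ equals one. This point selects $i_j$.

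The adversary draws $i$ uniformly once, and plays $\ell_{p_i}$ in every round. The answers do not depend on $i$, so neither do the queries. By the claim, $P_T=O(\delta T)$.

**The regret.** Let $\bar y\in\mathcal K$ be the mean of the queries in a round. Comparison with $z_i(p_i)$ shows that the regret of that round under index $i$ is at least
$$\langle(p_i,1),\bar y\rangle-f(p_i)-O(\varepsilon^2).$$
Add these bounds for $i_1$ and $i_d$, and use the constraint of $\mathcal K$ at $\bar p=(p_{i_1}+p_{i_d})/2$. With $g(p)=\min_i\langle e_i,p\rangle$, the sum is at least
$$\varepsilon\big(2g(\bar p)-g(p_{i_1})-g(p_{i_d})\big)-O(\delta).$$

Along our line, $g$ is concave and piecewise linear. The expression in parentheses is the sum, over its kinks, of the drop in slope times the distance to the nearer of $p_{i_1},p_{i_d}$. Each such distance is at least one. The drops total at least $\|u\|_\infty\ge d^{-1/2}$.

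The other indices have nonnegative regret. For small $\varepsilon$, the expected regret of each round is therefore at least $\varepsilon/(2d^{3/2})$. Taking $\varepsilon$ to be a small enough multiple of $\sqrt{V/T}$ ensures $P_T\le V$ and completes the proof. □

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

I. Bárány and D. G. Larman. A combinatorial property of points and ellipsoids. *Discrete & Computational Geometry*, 1990.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

C. He, B. Jiang, and S. Zhang. Non-stationary bandit convex optimization: A near-optimal algorithm with two-point feedback. arXiv:2508.04654, 2025.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

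D. Kimpara. Between bandit and full-information: Regret bounds for online gradient descent. Manuscript, 2020.

R. M. Lewis and V. Torczon. Pattern search methods for linearly constrained minimization. *SIAM Journal on Optimization*, 2000.

Y. Lin, I. Shames, and D. Nešić. Online convex optimization using coordinate descent algorithms. arXiv:2201.10017, 2022.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *CDC*, 2016.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

G. Robert and G. Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

S. Smorodinsky, M. Sulovský, and U. Wagner. On center regions and balls containing many points. In *COCOON*, 2008.

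S. Wang, A. Barik, and V. Y. F. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.

T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *ICML*, 2016.

H. Yu, Y.-H. Yan, and P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.

P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. *Journal of Machine Learning Research*, 2021.
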